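\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[left=2.5cm,right=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ow}{\overline{w}}
\newcommand{\oB}{\overline{B}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hD}{\widehat{D}^{\ast}}

\begin{document}

\title{A short proof of the necessary conditions for approximate solutions
of set optimization problems with variable domination structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

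\begin{center}\vspace{-1cm}
\textbf{Abstract}
\end{center}

\begin{abstract}
Durea, G\"unther, Strugariu and Tammer obtained coderivative conditions that
hold near every approximately nondominated point of a finite dimensional set
optimization problem with variable domination structure. We prove their
theorem by minimizing one penalty function and differentiating at the
minimizer. The argument uses no variational principle, subdifferential
calculus or sequence of multipliers, and it applies to both kinds of
domination structures. It also gives more: the Aubin and interiority
assumptions are removed, the conditions hold for Fr\'echet coderivatives, and
the constants are smaller. The same minimization proves their directional
openness theorem for sums of set-valued mappings, without the alliedness
assumption.
\end{abstract}

\begin{flushleft}
\textbf{Keywords:} set optimization, variable domination structures,
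approximately nondominated points, coderivatives, quadratic penalization

\smallskip
\textbf{Mathematics subject classifications (MSC 2010):} 49J53, 90C29, 90C46
\end{flushleft}

\section{Introduction}

In an optimization problem with a variable domination structure (vds, for
short), the ordering cone changes from point to point. The idea goes back to
Yu \cite{Yu}; see \cite{Eich} for the theory and \cite{BM}, \cite{DST} for
necessary conditions for exact solutions. The cone may depend on the decision
variable, through a mapping $K:X\rightrightarrows Y$, or on the outcome,
through a mapping $Q:Y\rightrightarrows Y$.

Approximate solutions of such problems were studied by Durea, G\"unther,
Strugariu and Tammer \cite{DGST}. Their main theorem
\cite[Theorem 4.10]{DGST} concerns a set-valued objective $F$ and a
constraint set $\Omega$. It asserts that, near an approximately nondominated
point with respect to (wrt) $K$, a multiplier rule holds approximately for the
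coderivatives of $F$ and $K$ and the normal cone to $\Omega$. All errors are
bounded by an explicit function of the tolerance. The counterpart for $Q$ is
\cite[Theorem 4.15]{DGST}.

The proof in \cite{DGST}, which is the only one we know of, goes through a
directional openness theorem for sums of mappings. That theorem rests on
Ekeland's Variational Principle, the subdifferential of a minimal time
function, a fuzzy sum rule and an intersection rule for allied sets.
Alliedness is then verified by the Mordukhovich criterion, a system of
inequalities for the radii is solved, and a limit is taken in sequences of
multipliers. The case of $Q$ needs, in addition, a lifting of the problem and
a second openness theorem.

The aim of this paper is to replace these steps by one minimization. We work
with the Cartesian product of the graph of $F$, the graph of the vds and
$\Omega$. Approximate nondominance says that this product misses a certain
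affine image of a ball. Minimizing a quadratic penalty then gives a normal
vector to the product, and the components of this vector are the required
multipliers. Since the three sets are never intersected, no qualification
condition arises. We use only the Weierstrass theorem and Fermat's rule.

The underlying ideas are classical. Quadratic penalization as a source of
multipliers appears in McShane \cite{McS} and in Mordukhovich's method of
metric approximations (see \cite{Mor}). Our Lemma \ref{lm_sep} is, in
substance, the multidirectional mean value inequality of Clarke and Ledyaev
\cite{CL} for the indicator function of a closed set; see \cite{HI} for later
developments. We prove it in full. Separation of closed sets has also been
used to derive fuzzy optimality conditions by Zheng and Ng \cite{ZN} and, for
general preferences, by Cuong, Kruger and Thao \cite{CKT}. What is added here
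is the choice of the sets and of the affine mapping, which yields the results
of \cite{DGST} directly, with their exact normalization and their constants.

The paper is organized as follows. Section \ref{s-def} contains the
definitions. In Section \ref{s-set}, we prove the lemma and the necessary
conditions wrt $K$, then those wrt $Q$, and finally the openness theorem.
Section \ref{s-concl} gives some conclusions. The results of
\cite[Section 3]{DGST} on single-valued objectives form an independent part of
that paper and are not considered.

\medskip

All spaces are real, finite dimensional and equipped with arbitrary norms, and
dual spaces carry the dual norms. We write $B(x,r)$ and $\oB(x,r)$ for open and
closed balls, with $B(x,\infty):=X$. The unit sphere of $Y$ is $S_Y$, and the
closed unit ball of $X^{\ast}$ is $\oB_{X^{\ast}}$. For a cone $C\subseteq Y$,
we put
$C^{+}:=\{y^{\ast}\in Y^{\ast}\mid\langle y^{\ast},y\rangle\geq0
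\text{ for all }y\in C\}$.

\section{Approximate solutions and coderivatives}\label{s-def}

Let $F:X\rightrightarrows Y$ be a set-valued mapping with graph $\Gr F$, and
let $\Omega\subseteq X$ be closed. The problem under study is
\[
(P)\hspace{0.4cm}\text{minimize }F(x),\text{ subject to }x\in\Omega.
\]
A vds is a mapping $K:X\rightrightarrows Y$ or $Q:Y\rightrightarrows Y$ whose
values are proper, closed, convex and pointed cones. The following notions
are those of \cite[Definition 2.4]{DGST}.

\begin{df}[approximately nondominated solutions]
Let $(\ox,\oy)\in\Gr F\cap(\Omega\times Y)$, $k\in Y\setminus\{0\}$,
$\varepsilon\in(0,\infty]$ and $\delta>0$. The point $(\ox,\oy)$ is an
$(\varepsilon,\delta,k)$-nondominated solution for $F$ on $\Omega$

(i) wrt $K$ if
\begin{equation}\label{ndK}
\forall x\in B(\ox,\varepsilon)\cap\Omega:\quad
(F(x)-\oy+\delta k)\cap(-K(x))\subseteq\{0\};
\end{equation}

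(ii) wrt $Q$ if
\begin{equation}\label{ndQ}
\forall x\in B(\ox,\varepsilon)\cap\Omega,\
\forall y\in F(x)\setminus\{\oy\}:\quad
\oy-\delta k\notin y+(Q(y)\setminus\{0\}).
\end{equation}
\end{df}

The Fr\'echet normal cone to a set $M\subseteq W$ at $w\in M$ is
\[
\hN(M,w):=\{w^{\ast}\in W^{\ast}\mid
\langle w^{\ast},w'-w\rangle\leq o(\|w'-w\|)
\text{ as }w'\to w,\ w'\in M\},
\]
and the Fr\'echet coderivative of $F$ at $(x,y)\in\Gr F$ is given by
\[
\hD F(x,y)(y^{\ast}):=\{x^{\ast}\in X^{\ast}\mid
(x^{\ast},-y^{\ast})\in\hN(\Gr F,(x,y))\}.
\]
The limiting normal cone $N(M,w)$ consists of all limits of Fr\'echet normals
at points of $M$ tending to $w$, and it defines the limiting coderivative
$D^{\ast}$ in the same way (see \cite{Mor}). All we need to know about these
two objects is that they contain the Fr\'echet ones.

\begin{rmk}\label{rmk_basic}
(i) Each component of a Fr\'echet normal to a product of sets is a Fr\'echet
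normal to the corresponding factor. To see this, keep the other variables
fixed.

(ii) If $G$ is a vds and $\hD G(x,y)(y^{\ast})\neq\emptyset$, then
$y^{\ast}\in G(x)^{+}$, as observed in \cite{DST}. Indeed, if $p\in G(x)$,
then $(x,y+sp)\in\Gr G$ for all $s>0$, whence
$\langle-y^{\ast},p\rangle\leq0$.
\end{rmk}

\section{Optimality conditions for set-valued objective mappings}\label{s-set}

\subsection{Necessary conditions wrt $K$}

We begin with the minimization on which everything else depends.

\begin{lm}\label{lm_sep}
Let $V,W$ be finite dimensional normed spaces, $M\subseteq W$ be closed,
$U\subseteq W$ be open, and $\tau>0$. Let $L(v,t):=\ow+Av+te$, where
$\ow\in M$, $e\in W$ and $A:V\to W$ is linear. Suppose that:

(a) \textsc{(Localization Condition)} $L(v,t)\in U$ whenever
$\|v\|\leq t\leq\tau$;

(b) \textsc{(Exclusion Condition)} $L(v,\tau)\notin M$ whenever
$\|v\|\leq\tau$.

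\noindent Then there exist $w\in M\cap U$ and $w^{\ast}\in\hN(M,w)$ such that
\begin{equation}\label{sep}
\langle w^{\ast},e\rangle=1\qquad\text{and}\qquad
\langle w^{\ast},Ah\rangle\leq\|h\|\quad\text{for all }h\in V.
\end{equation}
\end{lm}

\noindent\textbf{Proof.} The statement does not depend on the norm of $W$, so
we use a Euclidean norm $|\cdot|$ and identify $W^{\ast}$ with $W$. By
compactness, there is $\eta>0$ such that the closed $\eta$-balls around the
points in (a) lie in $U$, and those around the points in (b) miss $M$. Put
$\lambda:=\tau/\eta^{2}$ and consider
\[
\Phi(v,t,w):=\lambda|L(v,t)-w|^{2}+\|v\|-t,\qquad
v\in V,\quad t\leq\tau,\quad w\in M.
\]
We have $\Phi(0,0,\ow)=0$, and $\Phi(v,t,w)\leq0$ implies
\begin{equation}\label{level}
\|v\|\leq t\leq\tau\qquad\text{and}\qquad|L(v,t)-w|\leq\eta.
\end{equation}
Hence the set $\{\Phi\leq0\}$ is nonempty and compact, and $\Phi$ has a
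minimizer $(v,t,w)$, which satisfies \eqref{level}. The choice of $\eta$ gives
$w\in U$ and $t<\tau$.

Set $w^{\ast}:=2\lambda(L(v,t)-w)$ and vary one variable at a time. Replacing
$w$ by $w'\in M$ gives
$\langle w^{\ast},w'-w\rangle\leq\lambda|w'-w|^{2}$, so
$w^{\ast}\in\hN(M,w)$. Since $t<\tau$, the derivative of $\Phi$ in $t$
vanishes, that is, $\langle w^{\ast},e\rangle=1$. Replacing $v$ by $v-sh$ with
$s>0$ gives
$s\langle w^{\ast},Ah\rangle\leq s\|h\|+\lambda s^{2}|Ah|^{2}$. Divide by $s$
and let $s\downarrow0$.\hfill$\square$

\bigskip

We can now prove the main result. The parameter $r$ bounds the distance to the
reference point, and $\sigma$ bounds the error in the multiplier rule.

\begin{thm}\label{thm_K}
Let $X,Y$ be finite dimensional, $\Omega\subseteq X$ be closed,
$F:X\rightrightarrows Y$ have closed graph, and $K:X\rightrightarrows Y$ be a
vds with closed graph. Let $\varepsilon\in(0,\infty]$ and $\delta,r,\sigma>0$,
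and suppose that:

(a) \textsc{(Constants Condition)} $r\leq\varepsilon$ and $\delta<\sigma r$;

(b) \textsc{(Direction Condition)} $k\in S_Y\cap P$, where
$P:=\bigcap_{x\in B(\ox,\varepsilon)}K(x)$;

(c) \textsc{(Approximate Solution Condition)} $(\ox,\oy)$ is an
$(\varepsilon,\delta,k)$-nondominated solution wrt $K$ for $F$ on $\Omega$.

\noindent Then there exist points
\[
(x_1,y_1)\in\Gr F\cap[B(\ox,r)\times B(\oy,r)],\qquad
(x_2,y_2)\in\Gr K\cap[B(\ox,r)\times B(0,r+\delta)],
\]
$x_3\in\Omega\cap B(\ox,r)$, and multipliers $y^{\ast}\in P^{+}$,
$z^{\ast}\in\sigma\oB_{Y^{\ast}}$ with $\langle y^{\ast},k\rangle=1$ and
\begin{equation}\label{ruleK}
0\in\hD F(x_1,y_1)(y^{\ast}-z^{\ast})+\hD K(x_2,y_2)(y^{\ast})
+\hN(\Omega,x_3)+\sigma\oB_{X^{\ast}}.
\end{equation}
\end{thm}

\noindent\textbf{Proof.} By (a), we can fix $\tau>\delta$ with
$\tau/\sigma+\tau<r+\delta$; in particular, $\tau/\sigma<r$. We apply Lemma
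\ref{lm_sep} to $V:=X\times Y$, normed by $\sigma(\|x\|+\|y\|)$, and to
\begin{align*}
M&:=\Gr F\times\Gr K\times\Omega,\\
U&:=[B(\ox,r)\times B(\oy,r)]\times[B(\ox,r)\times B(0,r+\delta)]
\times B(\ox,r),\\
L((x,y),t)&:=\big((\ox+x,\,\oy+y),\ (\ox+x,\,-y-tk),\ \ox+x\big).
\end{align*}
Here $\ow=L(0,0)$ lies in $M$. The Localization Condition holds by the choice
of $\tau$, because $\|k\|=1$.

Suppose that the Exclusion Condition fails at $(x,y)$. Then
$\ox+x\in\Omega\cap B(\ox,\varepsilon)$, $\oy+y\in F(\ox+x)$ and
$-y-\tau k\in K(\ox+x)$. The cone $K(\ox+x)$ is convex and pointed and
contains $k\neq0$, so
\begin{equation}\label{pointed}
-y-\delta k=(-y-\tau k)+(\tau-\delta)k\in K(\ox+x)\setminus\{0\}.
\end{equation}
This contradicts \eqref{ndK}.

The lemma therefore gives $w=((x_1,y_1),(x_2,y_2),x_3)\in M\cap U$ and a
normal $w^{\ast}\in\hN(M,w)$, which we write as
$((x_1^{\ast},z^{\ast}-y^{\ast}),(x_2^{\ast},-y^{\ast}),x_3^{\ast})$. By
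Remark \ref{rmk_basic},
\[
x_1^{\ast}\in\hD F(x_1,y_1)(y^{\ast}-z^{\ast}),\qquad
x_2^{\ast}\in\hD K(x_2,y_2)(y^{\ast}),\qquad
x_3^{\ast}\in\hN(\Omega,x_3),
\]
and $y^{\ast}\in K(x_2)^{+}\subseteq P^{+}$. Relations \eqref{sep} read
$\langle y^{\ast},k\rangle=1$ and
\[
\langle x_1^{\ast}+x_2^{\ast}+x_3^{\ast},x\rangle+\langle z^{\ast},y\rangle
\leq\sigma(\|x\|+\|y\|)\quad\text{for all }(x,y)\in X\times Y.
\]
Thus $\|x_1^{\ast}+x_2^{\ast}+x_3^{\ast}\|\leq\sigma$ and
$\|z^{\ast}\|\leq\sigma$.\hfill$\square$

\bigskip

It remains to compare constants. In \cite{DGST}, all radii are equal to
$\varphi^{-1}(\delta)$, where $\varphi:[0,\infty)\to[0,\frac14)$ is the
bijection
\[
\varphi(c):=\frac14\left(\sqrt{1+c}-1\right)
\left(\frac{1}{\sqrt{1+c}}-\frac{1}{1+c}\right)
=\frac14\left(1-\frac{1}{\sqrt{1+c}}\right)^{2}.
\]
In particular, the statement there presupposes $\delta<\frac14$. The next
corollary is \cite[Theorem 4.10]{DGST} without two of its assumptions, namely
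the Aubin property of $F$ and $K$ and the condition
$k\in\operatorname{int}P$.

\begin{cor}\label{cor_K}
Let $X,Y,\Omega,F,K$ be as in Theorem \ref{thm_K}, and assume its conditions
(b) and (c). Let $\delta\in(0,\frac14)$ and $\gamma:=\varphi^{-1}(\delta)$, and
suppose that
\begin{equation}\label{const}
\varepsilon>\tfrac{1}{16}\qquad\text{or}\qquad
\sqrt{\delta}-\delta<\varepsilon.
\end{equation}
Then there exist $(x_1,y_1)\in\Gr F\cap[\oB(\ox,\gamma)\times\oB(\oy,\gamma)]$,
$(x_2,y_2)\in\Gr K\cap[\oB(\ox,\gamma)\times\oB(0,\gamma)]$,
$x_3\in\Omega\cap\oB(\ox,\gamma)$, $y^{\ast}\in P^{+}$ with
$\langle y^{\ast},k\rangle=1$, and $z^{\ast}\in2\gamma\oB_{Y^{\ast}}$ such that
\[
0\in D^{\ast}F(x_1,y_1)(y^{\ast}-z^{\ast})+D^{\ast}K(x_2,y_2)(y^{\ast})
+N(\Omega,x_3)+\gamma\oB_{X^{\ast}}.
\]
\end{cor}

\noindent\textbf{Proof.} With $s:=\sqrt{\delta}\in(0,\frac12)$, we have
\[
\gamma=\frac{4s(1-s)}{(1-2s)^{2}}>\frac{4s}{1-2s},\qquad\text{hence}\qquad
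\frac{\delta}{\gamma}<\frac{s(1-2s)}{4}
\leq\min\Big\{\frac{1}{32},\,s-s^{2}\Big\}.
\]
By \eqref{const}, the numbers $\sigma:=\gamma$ and $r:=\min\{\varepsilon,s\}$
satisfy $\delta<\sigma r$. Moreover, $r+\delta<2s<\gamma$. Now apply Theorem
\ref{thm_K}.\hfill$\square$

\begin{rmk}
If $\varepsilon\geq\sqrt{\delta}$, Theorem \ref{thm_K} allows
$r=\sqrt{\delta}$ and any $\sigma>\sqrt{\delta}$, whereas
$\varphi^{-1}(\delta)>4\sqrt{\delta}$. Little more can be gained, since for
$\sigma\in(0,1)$ the conclusion may fail when $\sigma r<(1-\sigma)\delta$. In
that case, choose $m$ with $\sigma/(1-\sigma)<m\leq\delta/r$, and take
$X=Y=\Omega=\mathbb{R}$, $K\equiv[0,\infty)$, $k=1$ and
$F(x)=\{\max\{-mx,-\delta\}\}$. Then $(0,0)$ is
$(\infty,\delta,1)$-nondominated. For $|x_1|<r$, relation \eqref{ruleK} would
give $m(1-\sigma)\leq m|1-z^{\ast}|\leq\sigma$, which is false.
\end{rmk}

\subsection{Necessary conditions wrt $Q$}

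For a vds on the image space, only the second factor in the construction
changes.

\begin{thm}\label{thm_Q}
Let $X,Y$ be finite dimensional, $\Omega\subseteq X$ be closed,
$F:X\rightrightarrows Y$ have closed graph, and $Q:Y\rightrightarrows Y$ be a
vds with closed graph. Let $\varepsilon\in(0,\infty]$ and $\delta,r,\sigma>0$,
and suppose that:

(a) \textsc{(Constants Condition)} $r\leq\varepsilon$ and $\delta<\sigma r$;

(b) \textsc{(Direction Condition)} $k\in S_Y\cap P$, where
$P:=\bigcap_{y\in B(\oy,\varepsilon)}Q(y)$;

(c) \textsc{(Approximate Solution Condition)} $(\ox,\oy)$ is an
$(\varepsilon,\delta,k)$-nondominated solution wrt $Q$ for $F$ on $\Omega$.

\noindent Then there exist points
\[
(x_1,y_1)\in\Gr F\cap[B(\ox,r)\times B(\oy,r)],\qquad
(y_2,z_2)\in\Gr Q\cap[B(\oy,r)\times B(0,r+\delta)],
\]
$x_3\in\Omega\cap B(\ox,r)$, and multipliers $y^{\ast}\in P^{+}$,
$z^{\ast}\in\sigma\oB_{Y^{\ast}}$, $y_1^{\ast}\in\hD Q(y_2,z_2)(y^{\ast})$ with
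$\langle y^{\ast},k\rangle=1$ and
\[
0\in\hD F(x_1,y_1)(y^{\ast}+y_1^{\ast}+z^{\ast})+\hN(\Omega,x_3)
+\sigma\oB_{X^{\ast}}.
\]
\end{thm}

\noindent\textbf{Proof.} Take $\tau$ and $V$ as in the proof of Theorem
\ref{thm_K}, and put
\begin{align*}
M&:=\Gr F\times\Gr Q\times\Omega,\\
U&:=[B(\ox,r)\times B(\oy,r)]\times[B(\oy,r)\times B(0,r+\delta)]
\times B(\ox,r),\\
L((x,y),t)&:=\big((\ox+x,\,\oy+y),\ (\oy+y,\,-y-tk),\ \ox+x\big).
\end{align*}
Again $L(0,0)\in M$ and the Localization Condition holds. Suppose that the
Exclusion Condition fails at $(x,y)$. Then
$\ox+x\in\Omega\cap B(\ox,\varepsilon)$, $\oy+y\in F(\ox+x)$, and the cone
$Q(\oy+y)$ contains both $-y-\tau k$ and $k$, because $\|y\|<\varepsilon$.
Pointedness gives $y\neq0$ and, as in \eqref{pointed},
$-y-\delta k\in Q(\oy+y)\setminus\{0\}$. This contradicts \eqref{ndQ}.

Lemma \ref{lm_sep} gives $((x_1,y_1),(y_2,z_2),x_3)\in M\cap U$ and a
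Fr\'echet normal to $M$ at this point, which we write as
\[
\big((x_1^{\ast},\,-y^{\ast}-y_1^{\ast}-z^{\ast}),\
(y_1^{\ast},\,-y^{\ast}),\ x_3^{\ast}\big).
\]
Relations \eqref{sep} read $\langle y^{\ast},k\rangle=1$ and
$\langle x_1^{\ast}+x_3^{\ast},x\rangle-\langle z^{\ast},y\rangle
\leq\sigma(\|x\|+\|y\|)$ for all $(x,y)$. Hence
$\|x_1^{\ast}+x_3^{\ast}\|\leq\sigma$ and $\|z^{\ast}\|\leq\sigma$. Remark
\ref{rmk_basic} gives the stated inclusions and
$y^{\ast}\in Q(y_2)^{+}\subseteq P^{+}$.\hfill$\square$

\begin{rmk}
Under \eqref{const}, choose $\sigma$ and $r$ as in the proof of Corollary
\ref{cor_K}. Then $\sigma=\varphi^{-1}(\delta)$ and all the radii are smaller
than $\varphi^{-1}(\delta)$. So Theorem \ref{thm_Q} contains
\cite[Theorem 4.15]{DGST}, where the direction is denoted by both $k$ and $q$.
The Aubin and interiority assumptions are again not needed, and the error term
allowed there in the inclusion for $y_1^{\ast}$ is absent.
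\end{rmk}

\subsection{Directional openness of a sum}

The proofs above make no use of openness. However, the openness theorem of
\cite{DGST} is of independent interest, and it too follows from Lemma
\ref{lm_sep}.

\begin{thm}\label{thm_open}
Let $X,Y$ be finite dimensional and $u\in S_Y$. For $i=1,\dots,p$, let
$F_i:X\rightrightarrows Y$ have closed graph and $(\ox,\oy_i)\in\Gr F_i$. Put
$H:=F_1+\dots+F_p$ and $\oy:=\oy_1+\dots+\oy_p$. Suppose that $c,r>0$ satisfy:

\textsc{(Injectivity Condition)} $\|x_1^{\ast}+\dots+x_p^{\ast}\|\geq c$
whenever $\langle y_1^{\ast},u\rangle=1$ and, for every $i$,
\[
(x_i,y_i)\in\Gr F_i\cap[B(\ox,r)\times B(\oy_i,r)],\qquad
x_i^{\ast}\in\hD F_i(x_i,y_i)(y_i^{\ast}),\qquad
\|y_i^{\ast}-y_1^{\ast}\|<c.
\]
Then, for every $\rho\in(0,r/(1+c)]$,
\begin{equation}\label{open}
B(\oy,c\rho)\cap[\oy-\cone\{u\}]\subseteq H(B(\ox,\rho)).
\end{equation}
\end{thm}

\noindent\textbf{Proof.} Suppose that $\oy-\tau u\notin H(B(\ox,\rho))$ for
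some $\tau\in(0,c\rho)$, and fix $\sigma\in(\tau/\rho,c)$. Let
$V:=X\times Y^{p-1}$, where $v=(x,v_2,\dots,v_p)$ has norm
$\sigma(\|x\|+\sum_{i\geq2}\|v_i\|)$. Let $M:=\prod_i\Gr F_i$,
$U:=\prod_i[B(\ox,r)\times B(\oy_i,r)]$ and
\[
L(v,t):=\Big(\big(\ox+x,\,\oy_1-\textstyle\sum_{i\geq2}v_i-tu\big),\
(\ox+x,\,\oy_2+v_2),\ \dots,\ (\ox+x,\,\oy_p+v_p)\Big).
\]
The Localization Condition holds because $\tau/\sigma+\tau<(1+c)\rho\leq r$.
The Exclusion Condition holds because $L(v,\tau)\in M$ means, in particular,
that $\oy-\tau u\in H(\ox+x)$, while $\|x\|\leq\tau/\sigma<\rho$. Lemma
\ref{lm_sep} gives a Fr\'echet normal $((x_i^{\ast},-y_i^{\ast}))_{i=1}^{p}$ to
$M$ at a point of $M\cap U$, with $\langle y_1^{\ast},u\rangle=1$,
$\|y_i^{\ast}-y_1^{\ast}\|\leq\sigma$ for every $i$, and
$\|\sum_i x_i^{\ast}\|\leq\sigma$. Since $\sigma<c$, this contradicts the
Injectivity Condition.\hfill$\square$

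\begin{rmk}
(i) In \cite[Theorem 4.5]{DGST}, the injectivity is required for
$y_i^{\ast}-y_1^{\ast}$ in the larger ball of radius $2c$, alliedness is
assumed as well, and the conclusion is directional openness with every modulus
$a<c$. So that theorem follows from Theorem \ref{thm_open}.

(ii) To obtain \cite[Theorem 4.8]{DGST}, take $u:=k$, $F_1:=K$ with
$\oy_1:=0$, $F_2:=F$, and let $F_3$ have graph $\Omega\times\{0\}$. By Remark
\ref{rmk_basic} (ii), only multipliers $y_1^{\ast}\in P^{+}$ need to be
tested. The radii admitted in that theorem satisfy
$a\rho<\frac r2\big(\frac{c}{c+1}+\frac{a}{a+1}\big)<\frac{rc}{c+1}$, so
\eqref{open} applies with $a\rho/c$ in place of $\rho$. The transversality
conditions assumed there are not used.
\end{rmk}

\section{Conclusions}\label{s-concl}

In finite dimensions, the necessary conditions of \cite{DGST} for set-valued
objectives, wrt either kind of vds, are the first-order conditions of one
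penalized problem. Besides closedness, they need only a direction common to
the nearby cones and constants with $r\leq\varepsilon$ and $\delta<\sigma r$.

Finite dimensionality was used only in Lemma \ref{lm_sep}, for compactness and
for the choice of a Euclidean norm. It would be natural to seek
infinite dimensional versions by starting from the general multidirectional
mean value inequalities in \cite{CL}, \cite{HI}.

\end{document}
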